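\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cJ}{\mathcal J}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\begin{document}

\title[Fundamental Frequency Model with Many Harmonics]{Estimating the fundamental frequency using an empirical Bayes Newton-Raphson algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fundamental frequency model; Newton-Raphson algorithm; Empirical Bayes; Linear process; Local minimax bound}

\begin{abstract}
We propose a Newton-Raphson step for the fundamental frequency of a harmonic signal observed in linear process noise of unknown spectrum and distribution. The number of harmonics may grow almost as fast as $n^{1/2}$, and strong, weak and missing harmonics may occur together. The step is applied to a nonlinear function of the periodogram ordinates which is learnt from the data. It reduces the initial error cubically and gives an asymptotically normal estimator. We find the asymptotic variance for each pattern of amplitudes, and prove that under Gaussian errors no estimator does better uniformly over the phases and the local rearrangements of that pattern. This variance never exceeds the least squares variance, and it can be smaller by a power of $n$ even in Gaussian white noise. We also show that the fourfold reduction claimed by Nandi and Kundu for the step factor $1/4$ does not hold.
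\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

This paper is concerned with the estimation of $\lambda\in(0,\pi/p)$ from the observations
\begin{equation}\label{model}
y(t)=\sum_{j=1}^p[A_j\cos(j\lambda t)+B_j\sin(j\lambda t)]+e(t),\qquad t=1,\dots,n.
\end{equation}
The coefficients $A_j,B_j$ are unknown, and we write $\rho_j^2=A_j^2+B_j^2$. The errors are of the following kind.

\begin{assum}\label{ass1}
$e(t)=\sum_{k\ge0}a(k)\epsilon(t-k)$, where $\sum|a(k)|<\infty$ and the $\epsilon(t)$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$.
\end{assum}

Put $v(x)=\sigma^2|\sum_k a(k)e^{-ikx}|^2$ and $v_j=v(j\lambda)$. We speak of the \emph{fixed model} when $p,\lambda,A_j,B_j$ do not depend on $n$ and all $\rho_j$ and $v_j$ are positive. In the fixed model, Quinn and Thomson \cite{QT} obtained the asymptotic variance $24/(n^3\sum j^2\rho_j^2/v_j)$ from a weighted sum of periodogram ordinates. Nandi and Kundu \cite{NK03} studied the least squares estimator (LSE), and Nielsen et al.\ \cite{Nie} gave a fast way to compute it.

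Following Kundu et al.\ \cite{KBNB}, Nandi and Kundu \cite{NK} proposed a Newton-Raphson (NR) step shortened by the factor $1/4$. Their Theorem 3.1 states that an error $O_p(n^{-1-\delta})$ is reduced to $O_p(n^{-1-3\delta})$ if $\delta\le1/6$, and that for $\delta>1/6$ the result is asymptotically normal with a quarter of the variance of the LSE. We show in Proposition \ref{prop} that both statements fail. The cubic reduction requires the full step, and the full step has the variance of the LSE.

Our aim is a theorem of the same form which holds in a much larger model and has the best possible variance. In the fixed model every harmonic eventually stands far above the noise. A voiced sound or a pulse train, however, has many harmonics, and some of them are weak or absent. We therefore let $p$, $\lambda$ and the amplitudes depend on $n$, with no smoothness, decay or sparsity condition on the amplitudes. We keep the full NR step and change the criterion: each periodogram ordinate is passed through a nonlinear function estimated from the neighbouring harmonics. We prove the cubic reduction, a normal limit with an explicit variance $V$, and a matching lower bound for Gaussian errors. In the fixed model $V$ is the variance of Quinn and Thomson. In the larger model it can be a quarter of the variance of the LSE, or smaller than that variance by a power of $n$, even when the LSE is the maximum likelihood estimator.

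The closest earlier work treats a periodic signal of unknown shape in white noise. For a smooth shape the information bound is attained by Golubev \cite{Gol} and by Gassiat and L\'evy-Leduc \cite{GL}, and a Bayesian version is due to Serra \cite{Ser}. There the weak harmonics affect only the second order term of the risk. That term was found by Castillo \cite{Cas}, and for a shift parameter by Dalalyan et al.\ \cite{DGT} and Dalalyan \cite{Dal}. Castillo and Cator \cite{CC} showed that an irregular shape affects the rate at which a shift can be estimated. Here we obtain the exact first order constant for each pattern of amplitudes, in coloured and non-Gaussian noise. In general it is not reached by giving a weight to each block of harmonics.

Several ideas are borrowed. Learning the empirical distribution of many nuisance parameters goes back to Robbins \cite{Rob}, and Bickel and Klaassen \cite{BK} used it to estimate a structural parameter. Weakly geometric blocks of harmonics appear in \cite{Dal}. Our Gaussian approximation rests on an inequality of Bonis \cite{Bon}. The lower bound compares a random permutation with independent sampling, a problem studied by Stam \cite{Sta}, Han and Niles-Weed \cite{HN} and Liang and Han \cite{LH}.

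Section \ref{sec2} describes the estimation criteria and defines $V$. Section \ref{sec3} contains the algorithm and the theorems. Two examples are worked out in Section \ref{sec4}, and Section \ref{sec5} concludes. The proofs are in the Appendix.

\section{Estimation Criteria}\label{sec2}

Let ${\bf Y}=(y(1),\dots,y(n))^T$, and let ${\bf X}_j$ be the $n\times2$ matrix with rows $(\cos j\omega t,\sin j\omega t)$. The LSE maximizes over $\omega$ the squared length $g_{LS}(\omega)$ of the projection of ${\bf Y}$ on the columns of $({\bf X}_1,\dots,{\bf X}_p)$. The criterion of \cite{NK} is
$$g(\omega)=\sum_{j=1}^p{\bf Y}^T{\bf X}_j({\bf X}_j^T{\bf X}_j)^{-1}{\bf X}_j^T{\bf Y}.$$
Both are close to $2\sum_jI(j\omega)$, where $I(x)=n^{-1}|\sum_ty(t)e^{-ixt}|^2$ is the periodogram. The signal to noise ratio of the $j$th harmonic is $s_j=n\rho_j^2/(4v_j)$. Put
$$V_{CR}=\frac{6}{n^2\sum j^2s_j},\qquad V_{LS}=\frac6{n^2}\,\frac{\sum j^2v_j^2(1+s_j)}{(\sum j^2v_js_j)^2}.$$
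The first is the usual Gaussian Cram\'er-Rao expression. The second will turn out to be the variance of the LSE.

The ratio $I(j\lambda)/v_j$ behaves like $|z|^2$ with $z=\vartheta+\zeta$, where $|\vartheta|^2=s_j$ and $\zeta$ is standard complex normal, $\E|\zeta|^2=1$. Let $H(x)=\sum_{k\ge0}x^k/(k!)^2$ and, for $r\ge0$,
$$q_s(r)=e^{-r-s}H(sr),\qquad m_s(r)=q_s(r)+q_s'(r)=se^{-r-s}H'(sr).$$
If $|\vartheta|^2=s$, then $|z|^2$ has density $q_s$. If the phase of $\vartheta$ is uniform, differentiation of the density of $z$ gives Tweedie's formula
\begin{equation}\label{tweedie}
\E(\vartheta\mid z)=z\,m_s(|z|^2)/q_s(|z|^2).
\end{equation}
In particular $\int rq_s=1+s$ and $\int rm_s=s$. Integrals without limits are over $r\in[0,\infty)$.

Let $L=\lceil\log n\rceil$. Divide $\{1,\dots,p\}$ into \emph{blocks} $b$, the nonempty sets of the form $\{j\le p:(1+1/L)^{k}\le j<(1+1/L)^{k+1}\}$. There are $O(L^2)$ blocks. With $x_b=p^{-1}\max b$, define
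\begin{equation}\label{defJ}
Q_b=\sum_{j\in b}q_{s_j},\quad M_b=\sum_{j\in b}m_{s_j},\quad J_b=\int r\frac{M_b^2}{Q_b},\quad J=\sum_bx_b^2J_b,\quad V=\frac6{n^2p^2J}.
\end{equation}
By \eqref{tweedie}, $J_b$ is the energy $\sum_{j\in b}s_j$ of the block minus the least total squared error with which one rule, applied to each $z$, can recover the coefficients $\vartheta$ when their phases are uniform. The inequalities of Cauchy-Schwarz and Jensen give
\begin{equation}\label{sandwich}
\frac{(\sum_{j\in b}s_j)^2}{\sum_{j\in b}(1+s_j)}\le J_b\le\sum_{j\in b}s_j .
\end{equation}

The definition has the following motivation. Suppose that each ordinate $I(j\omega)/v_j$, $j\in b$, enters a criterion through a function with derivative $\psi_b$, which we call the \emph{gain}. In the Gaussian approximation of the Appendix, the variance of the slope at $\lambda$ divided by the squared mean curvature is asymptotically
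\begin{equation}\label{ratio}
\frac6{n^2p^2}\,\frac{\sum_bx_b^2\int r\psi_b^2Q_b}{(\sum_bx_b^2\int r\psi_bM_b)^2}
\end{equation}
for nonnegative gains. The minimum of \eqref{ratio} is $V$, attained at $\psi_b=M_b/Q_b$. A weighted sum of periodogram ordinates has constant gains, and the best constant gains only give the left side of \eqref{sandwich} in place of $J_b$.

Outside the fixed model we need two more assumptions. The law of the errors does not depend on $n$.

\begin{assum}\label{ass2}
$\E\epsilon(t)^4<\infty$, $\sum k^{1/2}|a(k)|<\infty$ and $\min_xv(x)>0$.
\end{assum}

\begin{assum}\label{ass3}
$\sum_j\rho_j^2=O(1)$ and, for some $\nu>0$ and all large $n$,
$$\Delta:=\min(\lambda,\pi-p\lambda)\ge n^{-1/2+\nu},\qquad J\ge n^\nu.$$
\end{assum}

Any of the $\rho_j$ may vanish. The condition on $J$ says that $V^{1/2}$ is smaller, by some power of $n$, than the resolution $1/(np)$ of the highest harmonic. Under Assumption \ref{ass2}, $v_j$ varies by a factor $1+o(1)$ within a block. Hence \eqref{sandwich} and the Cauchy-Schwarz inequality give
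$$(1-o(1))V_{CR}\le V\le(1+o(1))V_{LS}.$$
In the fixed model \eqref{sandwich} shows that $J\asymp n$ and $V\sim V_{CR}$.

\section{Empirical Bayes Newton-Raphson Algorithm}\label{sec3}

We first record what a change of the step factor does.

\begin{proposition}\label{prop}
Consider the fixed model under Assumption \ref{ass1}. If $\wt\lambda_0-\lambda=O_p(n^{-1-\delta})$ with $\delta>0$, then for every constant $\gamma$,
$$\wt\lambda_0-\gamma\frac{g'(\wt\lambda_0)}{g''(\wt\lambda_0)}-\lambda=(1-\gamma)(\wt\lambda_0-\lambda)+\gamma\xi_n+O_p(n^{-1-3\delta})+o_p(n^{-3/2}),$$
where $\xi_n$ does not depend on $\wt\lambda_0$ and $V_{LS}^{-1/2}\xi_n\tod\mathcal N(0,1)$.
\end{proposition}

Take $\gamma=1/4$ and let $\wt\lambda_0$ be the LSE plus $n^{-1-\delta}$, with $\delta<1/2$. The new error is $(3/4+o_p(1))n^{-1-\delta}$, which contradicts both parts of Theorem 3.1 of \cite{NK}. In the proof given there, the $O_p(n^{-\delta})$ terms of equation (19) are dropped although they contribute to $g'$ at leading order.

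We now construct the new criterion from an initial estimator $\wt\lambda_0$. The first ingredient is an estimate of the noise level beside each harmonic. Let $w$ be the $L$-fold convolution of the indicator of $\{0,\dots,\lceil\sqrt n\rceil-1\}$, scaled so that $\sum w(t)^2=1$. With $\ell=L\lceil\sqrt n\rceil$ and $n_0=\lfloor n/\ell\rfloor$, put
\begin{equation}\label{vhat}
\wh v(x)=\frac1{n_0}\sum_{k=0}^{n_0-1}\Big|\sum_{t=0}^{\ell-1}w(t)y(k\ell+t+1)e^{-ixt}\Big|^2,\qquad \wh v_j=\wh v\Big(j\wt\lambda_0+\frac{2L}{\sqrt n}\Big),
\end{equation}
and $r_j(\omega)=I(j\omega)/\wh v_j$.

The second ingredient is an estimate of the gain. Fix a nondecreasing $C^\infty$ function $\chi$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $R=L^2$, $h=L^{-3}$ and
$$\phi_l(r)=\chi(r/h-l+1)-\chi(r/h-l)\quad(0\le l\le L^5),\qquad \phi_*(r)=\chi((r-R)/h).$$
These functions sum to one on $[0,\infty)$. With $\wt r_j=r_j(\wt\lambda_0)$, put
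\begin{equation}\label{gain}
\wh\beta_{bl}=\frac{\sum_{j\in b}[(\wt r_j-1)\phi_l(\wt r_j)-\wt r_j\phi_l'(\wt r_j)]}{1+\sum_{j\in b}\wt r_j\phi_l(\wt r_j)},\qquad \wh\psi_b=\phi_*+\sum_{l=0}^{L^5}\wh\beta_{bl}\phi_l .
\end{equation}
The numerator comes from an integration by parts of Stein's type,
\begin{equation}\label{stein}
\int[(r-1)\phi_l-r\phi_l']\,q_s=\int r\phi_l\,m_s .
\end{equation}
The criterion is
$$G(\omega)=\sum_b\sum_{j\in b}\int_0^{r_j(\omega)}\wh\psi_b(r)\,dr,$$
in which $\wh v_j$ and $\wh\psi_b$ are held fixed as $\omega$ varies. Our main result is the following.

\begin{theorem}\label{main}
Let Assumptions \ref{ass1}--\ref{ass3} hold, and let $np(\wt\lambda_0-\lambda)=O_p(J^{-\delta})$ for some $\delta>0$. Put $\wt\lambda=\wt\lambda_0-G'(\wt\lambda_0)/G''(\wt\lambda_0)$. Then $-VG''(\wt\lambda_0)\rightarrow1$ in probability, and
\begin{enumerate}
\item[(a)] $np(\wt\lambda-\lambda)=O_p(L^CJ^{-3\delta})$ for a constant $C$, if $\delta\le1/6$;
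\item[(b)] $V^{-1/2}(\wt\lambda-\lambda)\tod\mathcal N(0,1)$, if $\delta>1/6$.
\end{enumerate}
In the fixed model the same holds under Assumption \ref{ass1} alone, with $C=0$.
\end{theorem}

The curvature $G''$ thus supplies a standard error. The next theorem shows that $V$ cannot be lowered, even if the spectrum and the list of signal to noise ratios in each block are known. For $K>0$ let $\Theta_n(K)$ be the set of all $(\lambda',A_1',B_1',\dots,A_p',B_p')$ such that $|\lambda'-\lambda|\le KV^{1/2}$ and, in every block, the numbers $n(A_j'^2+B_j'^2)/(4v_j)$ are a rearrangement of the $s_j$.

\begin{theorem}\label{lower}
Let Assumptions \ref{ass1}--\ref{ass3} hold with Gaussian $\epsilon(t)$. For every sequence of estimators $T_n$,
$$\liminf_{n\rightarrow\infty}\ \sup_{\Theta_n(K)}\E\min\Big\{\frac{(T_n-\lambda')^2}{V},\,4K^2\Big\}\ge\frac1{1+\pi^2/K^2}.$$
For the estimator of Theorem \ref{main}, started at the centre $\lambda$, the upper limit of this supremum is at most $1$.
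\end{theorem}

The two bounds meet as $K\rightarrow\infty$. It remains to supply an initial estimator and to justify the formula $V_{LS}$. Some condition is needed to tell $\lambda$ from its rational multiples. With $P=\sum_js_j$ and $s_0=\infty$, we use
\begin{equation}\label{ident}
P\ge n^\nu\sqrt p,\qquad \sum_{p/2<j\le p}\min(s_{j-1},s_j)\ge c_0P\quad\text{for a constant }c_0>0 .
\end{equation}
This always holds in the fixed model.

\begin{theorem}\label{start}
Let Assumptions \ref{ass1}--\ref{ass3} and \eqref{ident} hold.
\begin{enumerate}
\item[(a)] Let $\wt\lambda_0$ maximize $F(\omega)=\sum_{j=1}^p[I(j\omega)-I(j\omega+2\pi/n)]$ over the multiples $\omega$ of $n^{-5/4}/p$ with $\min(\omega,\pi-p\omega)\ge n^{-1/2}$. If $\epsilon(t)$ has moments of all orders, then $np(\wt\lambda_0-\lambda)=O_p(J^{-\delta})$ for some $\delta>0$. In the fixed model Assumption \ref{ass1} suffices.
\item[(b)] If $\wh\lambda$ is a stationary point of $g_{LS}$ with $np(\wh\lambda-\lambda)=O_p(n^{-c})$ for some $c>0$, then $V_{LS}^{-1/2}(\wh\lambda-\lambda)\tod\mathcal N(0,1)$.
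\end{enumerate}
\end{theorem}

\noindent{\bf Algorithm:}
\begin{enumerate}
\item Compute $\wt\lambda_0$ as in Theorem \ref{start}(a).
\item Given $\wt\lambda_k$, compute \eqref{vhat} and \eqref{gain} with $\wt\lambda_k$ in place of $\wt\lambda_0$.
\item Put $\wt\lambda_{k+1}=\wt\lambda_k-G'(\wt\lambda_k)/G''(\wt\lambda_k)$ and return to step (2).
\end{enumerate}
If a denominator vanishes, the estimate is left unchanged. Each pass takes $O(np)$ operations. While $\delta\le1/6$, a pass replaces $\delta$ by any number below $3\delta$. Hence the limit in Theorem \ref{main}(b) holds after a number of passes which does not depend on $n$.

\section{Examples}\label{sec4}

In both examples the errors are Gaussian white noise, $p=\lfloor n^{2/5}\rfloor$ and $\lambda=\pi/(2p)$. Assumption \ref{ass3} and condition \eqref{ident} hold, so all three theorems apply.

\noindent{\bf Model 1: equal weak harmonics.} Let $s_j=s$ for all $j$, with $s>0$ fixed, and put $\iota(s)=\int rm_s^2/q_s$. Then
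$$V_{CR}\sim\frac{18}{n^2p^3s},\qquad V\sim\frac{18}{n^2p^3\iota(s)},\qquad V_{LS}\sim\frac{18(1+s)}{n^2p^3s^2}.$$
Both inequalities in \eqref{sandwich} are strict, because $m_s/q_s$ is not constant and $\vartheta$ is not a function of $z$. So the LSE is inefficient, and the Cram\'er-Rao value cannot be attained uniformly over the phases.

\noindent{\bf Model 2: missing harmonics.} Let $s_j=L^3$ if $j\equiv0$ or $1\pmod m$, and $s_j=0$ otherwise, where $2\le m\le p^{0.49}$. The estimator is not told this pattern. Lemma \ref{analytic}(i) gives $V\sim V_{CR}$, and therefore
$$V_{LS}/V\sim1+m/(2L^3).$$
For $m=6L^3$ the variance is a quarter of that of the LSE. For $m=\lfloor p^{0.49}\rfloor$ the ratio is $n^{0.196+o(1)}$, so the rate of convergence is faster than that of the LSE. The blocks beyond $p^{0.6}$ all have asymptotically the same mean of $s_j$, and the others contribute negligibly. Thus constant gains in \eqref{ratio} give nothing below $(1+o(1))V_{LS}$, and the whole improvement comes from the nonlinearity.

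\section{Concluding Remarks}\label{sec5}

A shorter NR step does not improve on least squares, but a full step on an estimated nonlinear criterion does. Its variance is determined by how much of the energy of the harmonics can be recovered from the noise.

Three restrictions remain. The lower bound is for Gaussian errors, and for other laws we make no claim of optimality. Condition \eqref{ident} does not cover every pattern allowed in Theorem \ref{main}, and in the remaining cases an initial estimator is assumed, as it is in Theorem 3.1 of \cite{NK}. Finally, the period must be of smaller order than $n^{1/2}$. The tuning constants were chosen to simplify the proofs, and we have not studied finite samples.

\section*{Appendix}

Positive constants $C,c$ may change from line to line, but do not depend on $n$. We write $X\preceq Y$ if $X=O_p(L^CY)$, with one $O_p$ factor for all indices $b,l$. A quantity is \emph{negligible} if it is smaller than every power of $1/n$. Under Assumptions \ref{ass2} and \ref{ass3}, the function $v$ is H\"older continuous of order $1/2$, $p\le\pi n^{1/2-\nu}$, and $J\le P=O(n)$.

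Let $x_j=j/p$, $\tau_t=(t-\frac{n+1}2)/n$ and $D(x)=n^{-1}\sum_te^{-ix\tau_t}$. The function $D$ is real and even, and $\kappa:=-D''(0)\rightarrow1/12$. Put $\theta_j=\frac{\sqrt n}2(A_j-iB_j)e^{ij\lambda(n+1)/2}$ and $\vartheta_j=\theta_j/\sqrt{v_j}$, so that $|\vartheta_j|^2=s_j$. The signal is
$$\mu(t)=2n^{-1/2}\,\mathrm{Re}\sum_j\theta_je^{ij\lambda n\tau_t}.$$
We regard functions of $\omega$ as functions of $u=np(\omega-\lambda)$, and their derivatives are taken in $u$. Then $I(j\omega)=|Z_j(u)|^2$, where
$$Z_j(u)=n^{-1/2}\sum_ty(t)e^{-ij\lambda n\tau_t}e^{-ix_ju\tau_t}.$$
Summation by parts gives, for $1\le t_1\le t_2\le n$ and $0<|x|\le\pi$,
\begin{equation}\label{abel}
\Big|n^{-1}\sum_{t=t_1}^{t_2}\tau_t^ke^{ixt}\Big|\le\frac{C_k}{n|x|}.
\end{equation}
The frequencies $\pm j\lambda$ are $\Delta$-separated modulo $2\pi$. Consider a matrix indexed by them, with zero diagonal, whose other entries obey the bound \eqref{abel} at the difference of the two frequencies. Its absolute row and column sums, and hence its norm, are $O(L/(n\Delta))$. We call this the \emph{off-diagonal bound}. It gives in particular $\|\mu\|\le C\|\theta\|=O(\sqrt n)$.

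\begin{lemma}\label{wass}
Let $\epsilon_1,\dots,\epsilon_n$ be i.i.d.\ with mean $0$, variance $1$ and finite fourth moment. Let $a_i\in\mathbb R^d$ satisfy $\sum a_ia_i^T={\bf I}$ and $\|a_i\|\le A$. Then $S=\sum a_i\epsilon_i$ can be coupled with a standard normal vector $N$ so that $\E\|S-N\|^2\le CA^2d$.
\end{lemma}

\begin{proof}
We use this case of \cite[Theorem 2]{Bon}. Put $\eta=e^{2t}-1$. Suppose that for each $t>0$ the vector $S+\delta_t$ has the law of $S$ and $\|\delta_t\|^2\le\eta$. Then the quadratic Wasserstein distance between $S$ and $N$ is at most $\int_0^\infty e^{-t}(\E\,\mathcal S_t)^{1/2}dt$, where, in Hilbert-Schmidt norms,
$$\mathcal S_t=\|\E(n\delta_t+S\mid S)\|^2+\frac{\|\E(\frac n2\delta_t^{\otimes2}-{\bf I}\mid S)\|^2}{\eta}+\sum_{k\ge3}\frac{\|\E(n\delta_t^{\otimes k}\mid S)\|^2}{k\,k!\,\eta^{k-1}}.$$
Like Bonis, we resample one summand with truncation. Take independent copies $\epsilon_i'$, put $f_i=(\epsilon_i'-\epsilon_i)1\{A^2(\epsilon_i'-\epsilon_i)^2\le\eta\}$, and let $\delta_t=a_if_i$ for a uniformly chosen $i$. We average over $i$ and then remove the conditioning by Jensen's inequality. Let $\pi_t=\min(1,A^2/\eta)$.

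The first term has mean at most $d\,\E(f_1-\epsilon_1'+\epsilon_1)^2\le CdA^2/\eta$. For $k\ge2$, the tensor $\sum a_i^{\otimes k}f_i^k$ has total variance at most $dA^{2k-2}\E f_1^{2k}\le CdA^2\eta^{k-2}$. For $k=2$ its mean is $(2+O(\pi_t)){\bf I}$, and for odd $k$ its mean is zero. For even $k\ge4$ we have $\E f_1^k\le C(\eta/A^2)^{(k-2)/2}\pi_t$ and
$$\Big\|\sum_ia_i^{\otimes k}\Big\|^2=\sum_{i,i'}(a_i^Ta_{i'})^k\le A^{2k-4}\sum_{i,i'}(a_i^Ta_{i'})^2=A^{2k-4}d.$$
Therefore $\E\,\mathcal S_t\le Cd(A^2+\pi_t^2)/\eta$. As $\eta\ge2t$, the integral is at most $CA\sqrt d$.
\end{proof}

For independent standard complex normal variables $g_{jt}$, put
$$\zeta_j(x)=n^{-1/2}\sum_tg_{jt}e^{-ix\tau_t},\qquad z_j(u)=\vartheta_jD(x_ju)+\zeta_j(x_ju),\qquad r_j^\circ=|z_j|^2 .$$
The processes $z_j$ are independent, and $r_j^\circ(u)$ has density $q_{s_j(u)}$ with $s_j(u)=s_jD(x_ju)^2$. Since $\sum\tau_t=0$, the variable $\zeta_j'(0)$ is independent of $\zeta_j(0)$. Thus
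\begin{equation}\label{cond}
\text{given }z_j(0),\quad (r_j^\circ)'(0)\text{ has the law }\mathcal N(0,2\kappa x_j^2r_j^\circ(0)).
\end{equation}
Each $\zeta_j^{(k)}(0)$ is normal with variance at most $4^{-k}$. By the Taylor series, $\Xi_j=\max_{k\le3}\sup_{|x|\le1}|\zeta_j^{(k)}(x)|$ is sub-Gaussian with an absolute constant, so $\max_j\Xi_j=O_p(\sqrt L)$.

\begin{lemma}\label{reduce}
Let Assumptions \ref{ass1}--\ref{ass3} hold, fix $\alpha>0$ and put $\cU=[-n^{-\alpha},n^{-\alpha}]$. Suppose that $np(\wt\lambda_0-\lambda)=o_p(1)$. The $g_{jt}$ can be constructed on an enlarged probability space so that
$$\eta_j=\max_{k\le2}\sup_{\cU}x_j^{-k}\big|v_j^{-1/2}Z_j^{(k)}-z_j^{(k)}\big|+|v_j/\wh v_j-1|$$
satisfies $\sum_j\eta_j^2=O_p(n^{-c})$.
\end{lemma}

\begin{proof}
Fix an integer $k_0\ge2+1/\alpha$. We have $|Z_j^{(k)}|\le x_j^k\|{\bf Y}\|$ and $|z_j^{(k)}|\le x_j^k(|\vartheta_j|+\|g_{j\cdot}\|)$, and both bounds are $x_j^kO_p(\sqrt n)$ uniformly in $j$. By Taylor's formula, it suffices for the first part of $\eta_j$ to treat the derivatives of orders $k\le k_0$ at $u=0$. These are
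$$Z_j^{(k)}(0)=(-ix_j)^kn^{-1/2}\sum_t\tau_t^ky(t)e^{-ij\lambda n\tau_t}.$$
The signal at frequency $j\lambda$ contributes $x_j^k\theta_jD^{(k)}(0)$. After division by $x_j^k$, the other frequencies contribute a vector of norm $O(L\|\theta\|/(n\Delta))=O(Ln^{-\nu})$, by the off-diagonal bound.

For the noise, let $S_{jk}=\sigma^{-1}n^{-1/2}\sum_t\tau_t^k\epsilon(t)e^{-ij\lambda n\tau_t}$. A change of summation index shows that the same sum with $\epsilon(t-m)$ differs from $e^{-ij\lambda m}S_{jk}$ by at most $C\sqrt{m/n}$ in root mean square. So the noise term is $\sigma\sum_ma(m)e^{-ij\lambda m}S_{jk}$ plus a remainder of mean square $O(1/n)$, by Assumption \ref{ass2}.

Let $\Sigma$ be the covariance matrix of the $d=2p(k_0+1)$ real and imaginary parts of the $S_{jk}$. Let $\Sigma_0$ be the corresponding matrix for the variables $n^{-1/2}\sum_t\tau_t^kg_{jt}$. It is block diagonal, with eigenvalues bounded away from $0$ and $\infty$. By the off-diagonal bound, $\|\Sigma-\Sigma_0\|$, and hence $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|$, is $O(L/(n\Delta))$. Apply Lemma \ref{wass} after multiplying by $\Sigma^{-1/2}$, with $A=C\sqrt{p/n}$. The two vectors are then coupled at root mean square distance $O(p/\sqrt n+L\sqrt p/(n\Delta))=O(n^{-c})$. The phase of $\sum_ma(m)e^{-ij\lambda m}$ can be absorbed in $g_{jt}$ without changing their law. This deals with the first part of $\eta_j$.

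The Fourier transform of $w$ is at most $\sqrt\ell\,(\pi/L)^L$ in modulus for $L/\sqrt n\le|x|\le\pi$, which is negligible. With probability tending to one, $\wh v$ is evaluated within $1/n$ of $y_j=j\lambda+2L/\sqrt n$. Such points are farther than $L/\sqrt n$ from all the frequencies of the signal. So we may replace $y(t)$ by $e(t)$, with a negligible change in $\wh v^{1/2}$.

Now $\E\wh v(y_j)$ is an average of $v$ with negligible weight outside $[y_j-L/\sqrt n,y_j+L/\sqrt n]$. Its squared distance from $v_j$ is $O(L/\sqrt n)$. Further, $\wh v(y_j)$ is a quadratic form in the $\epsilon(t)$ with squared Hilbert-Schmidt norm $O(1/n_0)$, so its variance is $O(L/\sqrt n)$. Finally $\wh v(x)^{1/2}$ is the norm of a vector whose derivative in $x$ has mean square $O(\ell^2)$. Its oscillation over $|x-y_j|\le1/n$ has mean square $O(\ell^2/n^2)$. Hence $\sum_j(\wh v_j^{1/2}-v_j^{1/2})^2=O_p(Lp/\sqrt n)=O_p(n^{-c})$.
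\end{proof}

Call $j$ \emph{weak} if $s_j\le4R$, and \emph{strong} otherwise. We shall use only that $s_j\le5R$ for weak $j$ and $s_j\ge3R$ for strong $j$. By the Gaussian tail bound, $q_{s_j}$ has negligible mass below $R$ for strong $j$, and negligible mass and moments beyond $16R$ for weak $j$. Since $0\le H^{(k+1)}\le H^{(k)}$, we have $m_s\le sq_s$ and, for $f_s=q_s$ or $m_s$,
\begin{equation}\label{reg}
|\partial_rf_s|\le(1+s)f_s,\quad |(s\partial_s)^kf_s|\le C_k(1+s+sr)^kf_s,\quad f_{s'}\le e^{s-s'}f_s\ \ (s'\le s).
\end{equation}
Let $Q_b^0,M_b^0$ be the sums in \eqref{defJ} over weak $j$ only, and let $\psi_b=M_b^0/Q_b^0\le5R$. Blocks without weak harmonics are omitted from the corresponding sums. Put $S_l=[(l-1)h,(l+1)h]\cap[0,\infty)$, $S_*=[R,\infty)$ and
$$N_{bl}=1+\int_{S_l}Q_b^0,\qquad J^0=\sum_{j\text{ strong}}x_j^2s_j+\sum_bx_b^2\int r\psi_b^2Q_b^0 .$$
For $l\ne*$ let $d_{bl}=1+\int r\phi_lQ_b^0$ and $\beta_{bl}=d_{bl}^{-1}\int r\phi_lM_b^0\in[0,5R]$. Put $\beta_{b*}=\wh\beta_{b*}=1$ and $\bar\psi_b=\sum_l\beta_{bl}\phi_l$. From now on sums over $l$ include $*$.

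\begin{lemma}\label{analytic}
Let Assumptions \ref{ass1}--\ref{ass3} hold.
\begin{enumerate}
\item[(i)] $J^0\sim J$. Both change by a factor $1+o(1)$ if each $s_j$ is multiplied by $1+O(L^{-6})$.
\item[(ii)] $\sum_bx_b^2\int r(\bar\psi_b-\psi_b)^2Q_b^0=o(J)$.
\item[(iii)] $L^{-C}\le d_{bl}/N_{bl}\le L^C$ for $l\ne*$, and $\sum_{b,l}x_b^2\beta_{bl}^2N_{bl}\le L^CJ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Q,M$ be the sums of $q_{s_j},m_{s_j}$ over any set of indices. By \eqref{tweedie}, $\E(\zeta\mid z)=z(1-m_s/q_s)$. Jensen's inequality and a split at $|\zeta|^2=3L$ give
\begin{equation}\label{tail}
\int_R^\infty r\Big(\frac MQ-1\Big)^2Q\le\sum_j\E|\zeta_j(0)|^21\{r_j^\circ(0)\ge R\}\le\frac3L\int_R^\infty rQ+O(n^{-1}).
\end{equation}
The triangle inequality in $L^2(rQ\,dr)$ then yields
\begin{equation}\label{tail2}
\int_R^\infty rM^2/Q=(1+O(L^{-1/2}))\int_R^\infty rQ+O(1).
\end{equation}
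Apply this to each block and to its weak part, and note that $\int_R^\infty rq_{s_j}=s_j(1+O(1/R))$ for strong $j$. On $[0,R]$ the strong harmonics change $\int rM^2/Q$ negligibly, because $M^2/Q$ has gradient $O(n^2)$ on the cone $0\le M\le CnQ$. As $x_j\le x_b\le(1+1/L)x_j$ for $j\in b$, we obtain $J=(1+o(1))J^0+O(L^2)$, and so $J^0\sim J$.

Now perturb the $s_j$, keeping the same weak set. By \eqref{reg}, $Q_b^0$ and $M_b^0$ change by factors $1+O(L^{-2})$ on $[0,16R]$, and the rest of the integral is negligible. So $J^0$ changes by a factor $1+o(1)$. The same follows for $J$ from what was just proved.

(ii) By \eqref{reg}, $Q_b^0$ and $M_b^0$ vary by factors $1+O(1/L)$ on any interval of length $O(h)$. Hence $\beta_{bl}=\psi_b(r)(1+O(1/L))(1-1/d_{bl})$ for $r\in S_l$, $l\ne*$, and
$$\int r\phi_l(\beta_{bl}-\psi_b)^2Q_b^0\le CL^{-2}\int r\phi_l\psi_b^2Q_b^0+CR^2.$$
For $l=*$ the left side is at most $CL^{-1}\int r\psi_b^2Q_b^0+C$, by \eqref{tail} and \eqref{tail2}. By convexity $(\bar\psi_b-\psi_b)^2\le\sum_l\phi_l(\beta_{bl}-\psi_b)^2$. The sum in (ii) is therefore at most $CJ/L+L^C=o(J)$.

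(iii) The first claim holds because $Q_b^0$ is nearly constant on $S_l$ and $\int r\phi_l\ge ch^2$. For $l\ne*$ the Cauchy-Schwarz inequality gives $\beta_{bl}^2d_{bl}\le\int r\phi_l\psi_b^2Q_b^0$. By \eqref{tail2}, $N_{b*}\le C+\int r\psi_b^2Q_b^0$. Now sum over $b$ and $l$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main} under Assumptions \ref{ass1}--\ref{ass3}:}
Apply Lemma \ref{reduce} with $\alpha=\nu\delta/2$. With probability tending to one, $u_0=np(\wt\lambda_0-\lambda)\in\cU$ and $r_j>R+1$ on $\cU$ for all strong $j$. On this event the strong harmonics do not enter \eqref{gain}, and $U=dG/du$ is
$$U=U_S+\sum_{b,l}\wh\beta_{bl}U_{bl},\qquad U_S=\sum_{j\text{ strong}}r_j',\qquad U_{bl}=\sum_{j\in b\text{ weak}}\phi_l(r_j)r_j' .$$
A superscript $\circ$ means that $r_j$ is replaced by $r_j^\circ$. Suprema are over $\cU$, and we use the elementary bound
\begin{equation}\label{sob}
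\E\sup|X|^2\le C\sup\,(\E|X|^2+\E|X'|^2).
\end{equation}

\emph{Step 1: strong harmonics.} Let $\bar U_S(u)=\sum_{j\text{ strong}}(v_j/\wh v_j)s_j'(u)$. The first two derivatives of $r_j-(v_j/\wh v_j)s_j(u)$ differ from those of $r_j^\circ-s_j(u)$ by $O_p(L^C)x_j\sqrt{s_j}\,\eta_j$, uniformly in $j$. By the Cauchy-Schwarz inequality these differences sum to $O_p(n^{-c}\sqrt J)$. The first three derivatives of $r_j^\circ-s_j(u)$ are centred, with variance at most $Cx_j^2s_j$. By independence and \eqref{sob},
\begin{equation}\label{strong}
U_S(0)-U_S^\circ(0)=O_p(n^{-c}\sqrt J),\qquad \sup|U_S'-\bar U_S'|=O_p(\sqrt J).
\end{equation}

\emph{Step 2: weak harmonics.} Let $\varphi$ be a smooth function on $[0,\infty)$ which vanishes off $S_l$ and is bounded by $L^C$ together with its first three derivatives. Let $T(u)$ be the sum over weak $j\in b$ of one of
$$\varphi(r_j),\qquad x_b^{-1}\varphi(r_j)r_j',\qquad x_b^{-1}(\varphi(r_j)r_j')' .$$
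We claim that
\begin{equation}\label{cell}
\sup|T-T^\circ|\preceq n^{-c}\sqrt{N_{bl}},\qquad \sup|T^\circ-\E T^\circ|\preceq\sqrt{N_{bl}}.
\end{equation}
The $j$th terms of $T$ and $T^\circ$ differ by $O_p(L^C)\eta_j$. With probability tending to one, both vanish on $\cU$ unless $r_j^\circ(0)$ is within $h$ of $S_l$. By \eqref{reg} the expected number of such $j$ is at most $CN_{bl}$. The first claim follows from the inequalities of Markov and Cauchy-Schwarz.

The $j$th term of $T^\circ(u)$ and its derivative are bounded by $L^C(1+\Xi_j)^C1\{r_j^\circ(u)\in S_l\}$. By \eqref{reg}, $q_{s_j(u)}\le2q_{s_j}$ on $\cU$. Splitting at $\Xi_j=L$, we see that the second moments sum to at most $L^CN_{bl}$. Independence and \eqref{sob} give the second claim. There are $O(L^7)$ pairs $(b,l)$, so a union bound over them costs only a power of $L$.

\emph{Step 3: the estimated gain.} Let $l\ne*$, and apply \eqref{cell} at $u=u_0$ to the numerator and the denominator of $\wh\beta_{bl}$. By \eqref{stein} and \eqref{reg}, the corresponding mean functions are $\beta_{bl}d_{bl}(1+O(n^{-c}))$ and $d_{bl}(1+O(n^{-c}))$ throughout $\cU$. So the denominator $\wh d_{bl}$ is at least $\max\{1,d_{bl}/2-O_p(L^C)\sqrt{N_{bl}}\}$. Lemma \ref{analytic}(iii) then gives $N_{bl}/\wh d_{bl}\preceq1$, and hence
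$$|\wh\beta_{bl}-\beta_{bl}|\preceq N_{bl}^{-1/2}+n^{-c}\beta_{bl}.$$
By Lemma \ref{analytic}(iii) again, and since $J\ge n^\nu$,
\begin{equation}\label{beta}
\sum_{b,l}x_b^2(\wh\beta_{bl}-\beta_{bl})^2N_{bl}=O_p(n^{-c}J),\qquad \sum_{b,l}x_b^2\wh\beta_{bl}^2N_{bl}\preceq J .
\end{equation}

\emph{Step 4: the mean function.} Let $\Phi'=\phi_l$. Differentiating $\E\Phi(|\vartheta+\zeta|^2)$ and using \eqref{tweedie}, we find $s\partial_s\int\Phi q_s=\int r\phi_lm_s$. Therefore
$$\bar U_{bl}(u):=\E U_{bl}^\circ(u)=\sum_{j\in b\text{ weak}}\Big(\frac d{du}\log D(x_ju)^2\Big)\int r\phi_l\,m_{s_j(u)} .$$
This function is odd. By \eqref{reg},
\begin{equation}\label{mean}
|\bar U_{bl}'(0)|+\sup|\bar U_{bl}'''|\le L^Cx_b^2\int r(1+r)^3\phi_lM_b^0\le L^Cx_b^2\beta_{bl}N_{bl}.
\end{equation}
For $l=*$ the last step uses $M_b^0\le5RQ_b^0$ and the negligible tail beyond $16R$.

Put $\bar U=\bar U_S+\sum_{b,l}\wh\beta_{bl}\bar U_{bl}$, which is also odd. Equations \eqref{strong}--\eqref{mean} and the Cauchy-Schwarz inequality give
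\begin{equation}\label{smooth}
\sup|U'-\bar U'|\preceq\sqrt J,\qquad\sup|\bar U'''|\preceq J .
\end{equation}
By \eqref{beta} and \eqref{mean}, replacing $\wh\beta_{bl}$ by $\beta_{bl}$ changes $\bar U'(0)$ by $o_p(J)$. So
$$\bar U'(0)=-2\kappa\Big[\sum_{j\text{ strong}}x_j^2s_j+\sum_b\sum_{j\in b\text{ weak}}x_j^2\int r\bar\psi_bm_{s_j}\Big]+o_p(J).$$
All terms in the bracket are nonnegative, so $x_j$ may be replaced by $x_b$ at a relative cost $O(1/L)$. The double sum becomes $\sum_bx_b^2\int r\bar\psi_b\psi_bQ_b^0$. Parts (i) and (ii) of Lemma \ref{analytic} now give
\begin{equation}\label{curv}
\bar U'(0)=-2\kappa J(1+o_p(1)).
\end{equation}

\emph{Step 5: the slope at $\lambda$.} Since $\bar U_{bl}(0)=0$, \eqref{cell} gives $U_{bl}(0)\preceq x_b\sqrt{N_{bl}}$. By \eqref{strong}--\eqref{beta},
$$U(0)=U_S^\circ(0)+\sum_{b,l}\beta_{bl}U_{bl}^\circ(0)+o_p(\sqrt J).$$
By \eqref{cond}, given all the $z_j(0)$, the main term is centred normal with variance $2\kappa\Lambda$, where
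$$\Lambda=\sum_{j\text{ strong}}x_j^2r_j^\circ(0)+\sum_b\sum_{j\in b\text{ weak}}x_j^2\,\bar\psi_b(r_j^\circ(0))^2\,r_j^\circ(0).$$
Lemma \ref{analytic} gives $\E\Lambda\sim J$. A strong term has variance $x_j^4(2s_j+1)$. A weak term has second moment at most $L^C$ times its mean, up to a negligible amount. Thus $\mathrm{Var}\,\Lambda\le L^CJ=o(J^2)$, and
\begin{equation}\label{clt}
U(0)/\sqrt{2\kappa J}\tod\mathcal N(0,1).
\end{equation}

\emph{Step 6: the NR step.} As $\bar U''(0)=0$, \eqref{smooth} and \eqref{curv} give $U'(u_0)=-2\kappa J(1+o_p(1))$. Since $2\kappa Jn^2p^2\sim1/V$, this is the assertion about $G''$. Further,
$$u_0U'(u_0)-U(u_0)+U(0)=\int_0^{u_0}[U'(u_0)-U'(u)]\,du\preceq J|u_0|^3+\sqrt J\,|u_0|.$$
Dividing by $U'(u_0)$, we obtain
$$np(\wt\lambda-\lambda)=\frac{U(0)}{2\kappa J}+O_p(L^CJ^{-3\delta})+o_p(J^{-1/2}).$$
Parts (a) and (b) follow from \eqref{clt} and $J\ge n^\nu$. \qed

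\noindent{\bf Proof of Proposition \ref{prop}, and of Theorem \ref{main} in the fixed model:}
By \eqref{abel}, \eqref{sob} and the boundedness of $v$, the function $Z_j(u)-\theta_jD(x_ju)$ and its first two derivatives are $O_p(1)$, uniformly in $|u|\le1$. Let $f=\sum_jw_j|Z_j|^2$, where the $w_j$ do not depend on $u$ and converge in probability to positive constants. With $N=\sum w_jx_j^2|\theta_j|^2$, which is of order $n$,
$$f'(u)=f'(0)-2\kappa Nu+O_p(n|u|^3+\sqrt n\,|u|),\qquad f''(u)=-2\kappa N+O_p(nu^2+\sqrt n),$$
and $f'(0)=2\sum w_j\mathrm{Re}(\bar\theta_jZ_j'(0))+O_p(1)$. For $u_0=O_p(n^{-\delta})$ it follows that
\begin{equation}\label{fixed}
\frac{f'(u_0)}{f''(u_0)}=u_0-\frac{f'(0)}{2\kappa N}+O_p(n^{-3\delta})+o_p(n^{-1/2}).
\end{equation}
The change of index in the proof of Lemma \ref{reduce} now leaves a remainder of root mean square at most $C\sum_m|a(m)|\min(1,\sqrt{m/n})=o(1)$. By Lindeberg's theorem, the $Z_j'(0)$ converge jointly to independent circular complex normal variables with variances $x_j^2v_j/12$. Hence $f'(0)/(2\kappa Nnp)$ is asymptotically normal with variance
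$$\frac{24}{n^3}\,\frac{\sum w_j^2j^2\rho_j^2v_j}{(\sum w_jj^2\rho_j^2)^2}.$$
By \eqref{abel}, $2n^{-1}{\bf X}_j^T{\bf X}_j-{\bf I}$ and its derivatives are $O(1/n)$. So $g-2\sum|Z_j|^2$ and its first two derivatives are $O_p(1)$, and \eqref{fixed} with $w_j=2$ applies to $g$. This proves the proposition.

The $\wh v_j$ are consistent under Assumption \ref{ass1}. Indeed, in the proof of Lemma \ref{reduce} the bias tends to zero by continuity of $v$, and only the variance bound uses a fourth moment. Split $\epsilon(t)$ into a bounded centred part and a centred part of arbitrarily small variance $\sigma_1^2$. The variance bound applies to the first part, and the second changes $\wh v(y_j)^{1/2}$ by $O(\sigma_1)$ in root mean square. Consequently, with probability tending to one, all $r_j$ exceed $R+1$ on $|u|\le1$, and there $G'=\sum r_j'$. Now \eqref{fixed} with $w_j=1/\wh v_j$ proves the theorem. \qed

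\noindent{\bf Proof of Theorem \ref{lower}:}
Keep $v_j=v(j\lambda)$ fixed, and write the signal at frequency $\lambda'$ as $2n^{-1/2}\mathrm{Re}\sum_j\sqrt{v_j}\,\vartheta_je^{ij\lambda'n\tau_t}$. Give $\vartheta$ the following prior, independent of $\lambda'$. The phases are independent and uniform. The moduli of the strong harmonics stay in place, and those of the weak harmonics are permuted uniformly and independently in each block. Let $\mathcal I(\lambda')$ be the Fisher information of the resulting mixture. We show that $\mathcal I(\lambda')\le(1+o(1))/V$, uniformly for $|\lambda'-\lambda|\le KV^{1/2}$.

\emph{Step 1: comparison with independent coordinates.} Let $\Gamma$ be the covariance matrix of the errors, and let $f(t)=2n^{-1/2}\mathrm{Re}\sum_j(a_j+b_j\tau_t)e^{ij\lambda'n\tau_t}$ for complex $a_j,b_j$. We have $f^T\Gamma^{-1}f=\sup_\xi(\xi^Tf)^2/\xi^T\Gamma\xi$. By Parseval's identity and the Cauchy-Schwarz inequality,
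$$f^T\Gamma^{-1}f\le\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_{t=1}^nf(t)e^{-ixt}\Big|^2\frac{dx}{v(x)}.$$
Replace $1/v$ by its Fej\'er mean of order $\lceil n^{1/4}\rceil$, at a relative cost $O(n^{-1/8})$. The integral is then a combination, with bounded coefficients, of the sums $\sum_{t\le n-k}f(t)f(t+k)$ with $k\le\lceil n^{1/4}\rceil$. By the off-diagonal bound, such a sum equals
$$2\sum_j(|a_j|^2+\kappa|b_j|^2)\cos(j\lambda'k)+O(n^{-1/2})\sum_j(|a_j|^2+|b_j|^2).$$
Also $v(j\lambda')=v_j(1+O(n^{-1/2}))$. With $\eta=L^{-6}$ and $\gamma=1+\eta$, it follows that for large $n$
$$f^T\Gamma^{-1}f\le2\gamma\sum_j(|a_j|^2+\kappa|b_j|^2)/v_j .$$
The right side is the information form of the observations $\sqrt{\gamma/v_j}\,a_j+\zeta_j$ and $\sqrt{\gamma\kappa/v_j}\,b_j+\zeta_j^*$, with independent standard complex normal errors. A Gaussian linear experiment is obtained from any one with a larger information form by a Markov kernel, namely by adding independent Gaussian noise to the sufficient statistic. Such a kernel cannot increase Fisher information.

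The information at $\lambda'$ depends only on the signal and its first derivative. So in the variable $u$ it equals the information at $u=0$ in the model $a_j=\sqrt{v_j}\vartheta_j$, $b_j=iux_ja_j$. Put $X^\gamma=\sqrt\gamma\,\vartheta+\zeta$. In the larger experiment the score is $2\sqrt{\gamma\kappa}\sum_jx_j\mathrm{Re}\{i\,\E(\vartheta_j\mid X^\gamma)\overline{\zeta_j^*}\}$. Hence
\begin{equation}\label{info}
\mathcal I(\lambda')\le2\gamma\kappa\,n^2p^2\sum_jx_j^2\,\E|\E(\vartheta_j\mid X^\gamma)|^2 .
\end{equation}
A strong harmonic contributes at most $x_j^2s_j$ to the sum.

\emph{Step 2: the permutation.} Restrict $\vartheta$ and $X^\gamma$ to the $m$ weak harmonics of one block, numbered $1,\dots,m$, and let $\gamma$ vary in $[1,1+2\eta]$. Put
$$\cJ(\gamma)=\sum_j\E|\E(\vartheta_j\mid X^\gamma)|^2,\qquad \cJ_1(\gamma)=\sum_j\E|\E(\vartheta_j\mid X_j^\gamma)|^2 .$$
The function $\cJ$ is nondecreasing. By \eqref{tweedie}, $\gamma\cJ_1(\gamma)$ is $\int r\psi_b^2Q_b^0$ computed with $\gamma s_j$ in place of $s_j$. Write $\mathrm{MI}$ for mutual information. The identity of Guo, Shamai and Verd\'u \cite{GSV} states that, for a bounded complex vector $\vartheta$, the derivative of $\mathrm{MI}(\vartheta;X^\gamma)$ in $\gamma$ is $\E\|\vartheta-\E(\vartheta\mid X^\gamma)\|^2$. So $\cJ-\cJ_1$ is the derivative of
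$$\mathcal T(\gamma)=\sum_j\mathrm{MI}(\vartheta_j;X_j^\gamma)-\mathrm{MI}(\vartheta;X^\gamma)=\sum_j\mathrm{MI}(X_j^\gamma;X_1^\gamma,\dots,X_{j-1}^\gamma)\ge0 .$$
We bound $\mathcal T$ by a sampling argument of the kind used in \cite{Sta,HN}. The $j$th term on the right is at most the mutual information between $|X_j^\gamma|^2$ and the first $j-1$ values of the permutation. Given these values, the density of $|X_j^\gamma|^2$ is the mean of $m-j+1$ functions drawn without replacement from the $q_{\gamma s_i}$. Let $\bar q$ be the mean of all $m$ functions. The sample mean has variance at most $\bar q\,\max_iq_{\gamma s_i}/(m-j+1)$ at each $r$. Bounding Kullback-Leibler divergence by $\chi^2$ divergence, and using $q_s(r)\le e^{-(\sqrt r-\sqrt s)^2}$, we get
$$\mathcal T(\gamma)\le(1+\log m)\int\max_iq_{\gamma s_i}\le CLR .$$
Therefore
$$\cJ(1+\eta)\le\frac1\eta\int_{1+\eta}^{1+2\eta}\cJ(\gamma)\,d\gamma\le\sup_{1\le\gamma\le1+2\eta}\cJ_1(\gamma)+L^C.$$
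Summing over the blocks and using Lemma \ref{analytic}(i), we find that the sum in \eqref{info} is at most $(1+o(1))J$. Thus $\mathcal I(\lambda')\le(1+o(1))/V$.

\emph{Step 3: the risk.} Give $\lambda'$ the squared cosine density on $|\lambda'-\lambda|\le KV^{1/2}$, whose Fisher information is $\pi^2/(K^2V)$. Project $T_n$ on this interval. The squared error of the projection is at most $\min\{(T_n-\lambda')^2,4K^2V\}$. By the van Trees inequality \cite{GiL}, its Bayes risk is at least $(\sup\mathcal I+\pi^2/(K^2V))^{-1}$. This is the lower bound.

Along any sequence of points of $\Theta_n(K)$, the signal to noise ratios are a rearrangement within blocks of $s_j(1+O(n^{-1/2}))$. By Lemma \ref{analytic}(i), $J$ and $V$ change by factors $1+o(1)$, and Assumption \ref{ass3} holds with a smaller $\nu$. Theorem \ref{main}(b) applies with $\delta=1/2$ along every such sequence. Since the loss is bounded and continuous, this gives the upper bound. \qed

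\noindent{\bf Proof of Theorem \ref{start}:}
(a) Let $F_\mu$ and $I_\mu$ be $F$ and $I$ computed from the signal alone. By \eqref{abel}, $F(\omega)$ is a quadratic form in ${\bf Y}$ of rank at most $4p$ and norm $O(1)$. The mean periodogram of the errors is a Fej\'er mean of $v$ and has the same H\"older bound, so $\E F-F_\mu=O(pn^{-1/2})$. Whittle's inequalities \cite{Whi} bound the $L^k$ norm of a linear form, or of a centred quadratic form, in the $\epsilon(t)$ by $C_k$ times the Euclidean norm of its coefficients. Thus $F-\E F$ has $L^k$ norm at most $C_k(\sqrt P+\sqrt p)$. There are $O(n^{5/4})$ grid points. Taking $k$ large and using \eqref{ident}, we get
\begin{equation}\label{unif}
\max_\omega|F-F_\mu|=O_p(n^{-c}\|\theta\|^2).
\end{equation}
In the fixed model \eqref{unif} needs only Assumption \ref{ass1}. Indeed, the periodogram of the $\epsilon(t)$ is at most $n^{-1}\sum_{|k|<n}|\sum_t\epsilon(t)\epsilon(t+k)|$, which has mean $O(\sqrt n)$. By Minkowski's inequality the maximum of the periodogram of the $e(t)$ also has mean $O(\sqrt n)$.

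At the grid point nearest to $\lambda$ we have $F_\mu\ge(1-O(n^{-c}))\|\theta\|^2$, by \eqref{abel} and $D(2\pi)=0$. So, with probability tending to one, $\omega=\wt\lambda_0$ satisfies $\sum_jI_\mu(j\omega)\ge(1-n^{-c})\|\theta\|^2$.

Match $k\in\{1,\dots,p\}$ with $j\in\{1,\dots,p\}$ if $|j\omega-k\lambda|<n^{-1/2}/2$. By separation each index has at most one partner. Put $\pi_k=D(n(j\omega-k\lambda))^2$ if $k$ is matched with $j$, and $\pi_k=0$ otherwise. Match $0$ with $0$ and put $\pi_0=1$. By \eqref{abel}, all other pairs of frequencies, including those with $-k\lambda$, contribute a matrix of norm $O(L/\sqrt n)$. Hence $\sum_k|\theta_k|^2(1-\pi_k)\le Cn^{-c}\|\theta\|^2$.

By \eqref{ident} there is then a $k>p/2$ with $\pi_{k-1},\pi_k\ge1-Cn^{-c}$. Let $j',j$ be the partners of $k-1,k$. Since $1-D(x)^2\ge c\min(x^2,1)$ for $|x|\le\pi n$, both $|j\omega-k\lambda|$ and $|j'\omega-(k-1)\lambda|$ are at most $n^{-1-c}$. Therefore
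$$|j(k-1)-j'k|\,\omega\le2p/n<\omega ,$$
so that $j(k-1)=j'k$ and $k$ divides $j$. As $1\le j\le p<2k$, we have $j=k$. Thus $np|\omega-\lambda|\le2n^{-c}$, and (a) follows because $J=O(n)$.

(b) Use the first part of Lemma \ref{reduce}, with $\alpha$ so small that $\wh u=np(\wh\lambda-\lambda)\in\cU$ with probability tending to one. Let $Z$ be the vector of the $Z_j$ and their conjugates. Then $g_{LS}=Z^*\mathcal G^{-1}Z$, where $\mathcal G$ is the Gram matrix of the normalized exponentials. By the off-diagonal bound, $\mathcal G-{\bf I}$ and $\mathcal G'$ have norm $O(L/(n\Delta))$ on $\cU$. Also $\|Z\|^2+\|Z'\|^2\preceq P+p=O(n)$ there. So the derivative of $g_{LS}/2-\sum|Z_j|^2$ is $o_p(\sqrt{P+p})$, uniformly on $\cU$.

Put $W(u)=\sum_j[|Z_j(u)|^2-v_js_j(u)]$. The argument of Step 1 in the proof of Theorem \ref{main}, applied to all $j$ with $1+s_j$ in place of $s_j$ in the bounds, gives
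$$W'(0)=\sum_jv_j(r_j^\circ)'(0)+o_p(\sqrt{P+p}),\qquad \sup|W''|=O_p(\sqrt{P+p}).$$
The equation $g_{LS}'(\wh u)=0$ therefore reads
$$2\kappa\,\wh u\,(1+o_p(1))\sum_jx_j^2v_js_j=\sum_jv_j(r_j^\circ)'(0)+o_p(\sqrt{P+p}).$$
By \eqref{cond}, the sum on the right is conditionally normal with variance $2\kappa\sum x_j^2v_j^2r_j^\circ(0)$. This random variable has variance $O(P+p)$ and mean $2\kappa\sum x_j^2v_j^2(1+s_j)$, which is of exact order $P+p$ by \eqref{ident}. It is thus asymptotic to its mean in probability, and (b) follows. \qed

\end{document}
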